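# Coordinating a Pooled Long-Term Constraint: No Cumulative Violation with $\tilde\Theta(T^{1/4})$ Instructions per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract:** A long-term constraint (LTC) that is summed over a network is a pooled budget, since one agent may spend what another saves. We ask how often an operator who monitors $N$ online learners must instruct them if they are to compete with the best division of this budget and never overspend it. With an average of $K$ instructions per agent over $T$ steps, we prove that the minimax expected regret is $N(\sqrt T+T/K^2)$, up to logarithmic factors and in every dimension. Hence about $T^{1/4}$ instructions per agent are necessary and sufficient for the regret of a centralized learner. Both randomization and the long-term form of the constraint are needed: without either one, even two agents require $\Omega(\sqrt T)$ instructions.

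**Keywords:** distributed optimization; online optimization; long-term constraints; coordination complexity

## 1. Introduction

In online convex optimization, a learner commits to each decision before seeing its loss, and is compared with the best fixed decision in hindsight. Projected gradient descent has regret $\mathcal O(\sqrt T)$ over $T$ steps [1]. To avoid projections, Mahdavi et al. [2] required the constraints to hold only after summation over time. Such *long-term constraints* (LTC) are now well understood for one learner, who can obtain $\mathcal O(\sqrt T)$ regret with bounded violation [3] or with none [4].

Zhang and Yang [5] study distributed online optimization (DOO) in which $N$ agents must satisfy the LTC exactly:

$$\sum_{t=1}^T\sum_{i=1}^N g_s(\mathbf x_i(t))\le0,\qquad s=1,\dots,q. \tag{1}$$

They report $\mathcal O(T^{2/3})$ regret. Their agents communicate at every step, keep private multipliers, and tighten the constraint by the same amount. Each agent is thus steered toward an equal share. However, (1) allows unequal shares, and the regret displayed in [5, Eq. (4)] charges each agent only for its own loss. The benchmark that matches these two definitions is the best fixed *division* of the budget:

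$$\mathrm{Reg}(T)=\sum_{t,i}f_{i,t}(\mathbf x_i(t))-\mathrm{OPT},\qquad \mathrm{OPT}=\min_{\sum_i\mathbf g(\mathbf u_i)\le\mathbf 0}\ \sum_{t,i}f_{i,t}(\mathbf u_i), \tag{2}$$

where $\mathbf g=(g_1,\dots,g_q)$. Taking all $\mathbf u_i$ equal shows that (2) is at least the regret in [5, Eq. (4)].

Consider the energy-budget example that motivates [5], with several data centers under one cap. Their operator may read telemetry continuously, but may be able to change a site's allowance or tariff only occasionally. This suggests our question: *how many instructions must the agents receive to satisfy (1) while keeping (2) small?*

The closest earlier work falls into three groups. Algorithms for coupled constraints [6,7] use benchmarks such as (2) and exchange multipliers at every step. Event-triggered methods exist for related constraint models [8,9]. Second, the operator could assign quotas by a learning algorithm that seldom switches [10–12]. With $K\le\sqrt T$ switches the optimal regret has order $T/K$ [11], so this approach needs about $\sqrt T$ instructions. We know of no smaller worst-case count for our problem. Third, Cummings et al. [13] introduced the model of a fully informed coordinator and locally informed agents, and studied message length for one-shot problems.

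Our contributions are as follows.

(1) We give an algorithm that satisfies (1) at every horizon, with probability one. It sends $K$ short instructions per agent on average and has expected regret $\tilde{\mathcal O}(N\sqrt T+NT/K^2)$. This lowers the count from $\sqrt T$ to $\tilde{\mathcal O}(T^{1/4})$.

(2) We prove a lower bound that matches in $N$, $T$ and $K$ up to logarithms, even for instructions of unlimited length. We also show that deterministic protocols, and protocols that respect the budget at each step, cannot improve on $T/K$.

Section 2 states the model. Section 3 constructs and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ is the unit ball of $\mathbf R^d$. Vector inequalities and $[\cdot]_+$ act entrywise. An interval is a set of consecutive steps. We assume $N\ge2$ and put $L=\ln(2NT)$. Constants in $\mathcal O(\cdot)$ depend only on $q$ and the margin $\gamma$ below. A tilde also hides powers of $L$.

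## 2. Problem Formulation

### 2.1. Communication Model

Step $t$ has three parts.

1. The operator may send an *instruction* to any of the agents.
2. Each agent $i$ chooses $\mathbf x_i(t)\in\mathcal B$, using its own past losses and the instructions it has received, including their timing.
3. The function $f_{i,t}$ is revealed to agent $i$ and to the operator.

All parties know $N$, $T$ and $\mathbf g$, and may share random bits. A *$K$-protocol*, for an integer $K\ge1$, is one that on every loss sequence satisfies (1) with probability one and sends at most $NK$ instructions in expectation. A message to all agents counts as $N$ instructions. The operator's observations are not counted.

The operator can simulate any peer-to-peer algorithm. Our lower bounds therefore also hold on every time-varying graph, with $K$ the average number of steps at which an agent receives a message.

### 2.2. DOO with a Pooled LTC

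The comparators $\mathbf u_i$ in (2) range over $\mathcal B$. After rescaling, our assumptions are the following.

**Assumption 1.** *The losses are arbitrary but fixed in advance. Each $f_{i,t}$ is convex and differentiable, with $\|\nabla f_{i,t}\|\le1$ on $\mathcal B$.*

**Assumption 2.** *Each $g_s$ is convex and continuous, and $\|\mathbf g\|\le1$ on $\mathcal B$. There are $\mathbf x^\circ\in\mathcal B$ and $\gamma\in(0,1]$ with $g_s(\mathbf x^\circ)\le-\gamma$ for all $s$.*

The last condition says that the tightened feasible set used in [2,5] is nonempty. Define the sets of *quotas* and of *allocations* by

$$\Gamma=\Big\{\mathbf b\in\tfrac\gamma T\mathbf Z^q\cap[-2,2]^q:\ \mathbf g(\mathbf x)\le\mathbf b\text{ for some }\mathbf x\in\mathcal B\Big\},\qquad \mathcal Q=\Big\{(\mathbf b_i)\in\Gamma^N:\sum_i\mathbf b_i=\mathbf 0\Big\}.$$

**Lemma 1.** *There are $(\mathbf b_i)\in\mathcal Q$ and $\mathbf u_i'\in\mathcal B$ with $\mathbf g(\mathbf u_i')\le\mathbf b_i$ and $\sum_{t,i}f_{i,t}(\mathbf u'_i)\le\mathrm{OPT}+2N$.*

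**Proof.** Let $(\mathbf u_i)$ attain OPT and set $\mathbf u_i'=(1-1/T)\mathbf u_i+\mathbf x^\circ/T$. The loss grows by at most $2N$, and $\sum_ig_s(\mathbf u'_i)\le-N\gamma/T$. Round each $g_s(\mathbf u_i')$ up to a multiple of $\gamma/T$. The sums over $i$ remain nonpositive. Raise negative entries one grid step at a time until each sum is zero. □

## 3. Main Results

Assumptions 1 and 2 hold throughout. Fix an integer $k$ with $2\le k\le T^{1/4}$. Divide time into at most $k^2$ blocks of length $H=\lceil T/k^2\rceil\ge k^2$, the last possibly shorter.

The operator simulates a *shadow market*, in which agents respond quickly to a price that changes once per block. The real agents usually follow quotas that change about $k$ times. Such slow quotas lose a fraction of order $1/k$ of the market's advantage over OPT. Opening the market for a fraction $1/k$ of the time recovers that loss, and requires sending only about $k$ prices. The idea of paying for a lazy learner with occasional runs of a fast one appears in Kanade et al. [14]. Here those runs must also be chosen so that they do not overspend the budget.

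### 3.1. The Shadow Market

Let $\boldsymbol\lambda(t)=\boldsymbol\lambda_r$ during block $r$, with $\boldsymbol\lambda_1=\mathbf 0$, and write $\mathcal L_{i,t}(\mathbf x)=f_{i,t}(\mathbf x)+\langle\boldsymbol\lambda(t),\mathbf g(\mathbf x)\rangle$. Set $\hat{\mathbf z}_i(t)=\mathbf 0$ at the first step of each block. Within the block, let

$$\mathbf z_i(t)=\arg\min_{\mathbf z\in\mathcal B}\Big\{\langle\boldsymbol\lambda(t),\mathbf g(\mathbf z)\rangle+\frac k2\|\mathbf z-\hat{\mathbf z}_i(t)\|^2\Big\},\qquad \hat{\mathbf z}_i(t+1)=\mathbf z_i(t)-\frac1k\nabla f_{i,t}(\mathbf z_i(t)). \tag{3}$$

The price follows the excess demand:

$$\mathbf e(t)=\frac1N\sum_i\mathbf g(\mathbf z_i(t)),\qquad \bar{\mathbf e}_r=\frac1H\sum_{t\in\text{block }r}\mathbf e(t),\qquad \boldsymbol\lambda_{r+1}=\Big[\boldsymbol\lambda_r+\frac{\bar{\mathbf e}_r}k\Big]_+. \tag{4}$$

These sequences are deterministic, and the operator knows $\mathbf e(t)$ before step $t$. An agent who is told the current price can compute $\mathbf z_i(t)$ by replaying the block. The proximal step follows [3], and the price bound below is a drift argument as in [15].

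**Lemma 2.** *We have $\|\boldsymbol\lambda(t)\|\le9/\gamma$. For every interval $I$, every $\mathbf u\in\mathcal B$, and all $i,s$,*

$$\sum_{t\in I}\big[\mathcal L_{i,t}(\mathbf z_i(t))-\mathcal L_{i,t}(\mathbf u)\big]\le9k+\frac{5|I|}k, \tag{5}$$

$$\sum_{t\in I}e_s(t)\le\frac{11kH}\gamma,\qquad \sum_{t=1}^T\langle\boldsymbol\lambda(t),\mathbf e(t)\rangle\ge-\frac{kH}2. \tag{6}$$

**Proof.** Drop the indices and put $\hat{\mathbf z}^+=\mathbf z-\nabla f(\mathbf z)/k$. Strong convexity in (3) and convexity of $f$ give

$$\langle\boldsymbol\lambda,\mathbf g(\mathbf z)-\mathbf g(\mathbf u)\rangle\le\tfrac k2\big(\|\mathbf u-\hat{\mathbf z}\|^2-\|\mathbf u-\mathbf z\|^2\big),$$

$$f(\mathbf z)-f(\mathbf u)\le\tfrac k2\big(\|\mathbf u-\mathbf z\|^2-\|\mathbf u-\hat{\mathbf z}^+\|^2\big)+\tfrac1{2k}.$$

Since $\|\mathbf u-\hat{\mathbf z}\|\le3$, the left side of (5) is at most $9k/2+|I|/(2k)$ when $I$ lies in one block. A general interval meets at most $2+|I|/H$ blocks, and $H\ge k^2$. This proves (5).

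Apply the one-block bound to a complete block with $\mathbf u=\mathbf x^\circ$, and average over the agents. This gives $\langle\boldsymbol\lambda_r,\bar{\mathbf e}_r\rangle\le7-\gamma\|\boldsymbol\lambda_r\|$. By (4),

$$\|\boldsymbol\lambda_{r+1}\|^2\le\|\boldsymbol\lambda_r\|^2+\frac2k\langle\boldsymbol\lambda_r,\bar{\mathbf e}_r\rangle+\frac1{k^2}. \tag{7}$$

Over a complete block, the norm therefore cannot grow if it is at least $8/\gamma$. It never grows by more than $1$, so it stays at most $9/\gamma$.

Next, $\bar{\mathbf e}_r\le k(\boldsymbol\lambda_{r+1}-\boldsymbol\lambda_r)$. The complete blocks in $I$ thus contribute at most $9kH/\gamma$ to $\sum_{t\in I}e_s(t)$, and the remaining steps contribute at most $2H$. Summing (7) over all blocks proves the second part of (6). □

### 3.2. Opening the Market Rarely

Opening each block independently with probability $1/k$ can leave a budget error of order $\sqrt k\,H$, which is too large. We reduce it to $H$ by a reflection rule in the spirit of the zig-zag sampler [16].

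Let $\alpha=1/k$. A particle has a position in the cube $[0,H]^q$ and a mode $\omega\in\{0,1\}$. Initially these are independent, the position is uniform, and $\Pr(\omega=1)=\alpha$. For step $t$, the particle moves for one unit of time with velocity $(\omega-\alpha)\mathbf e(t)$. Its mode flips whenever it reaches the boundary. Let $\chi(t)\in[0,1]$ be the time it spends in mode $1$.

**Lemma 3.** *We have $\mathbb E\chi(t)=\alpha$, and the expected number of steps containing a flip is at most $2\sqrt q\,k$. With probability one, for every interval $I$ and every $s$,*

$$\Big|\sum_{t\in I}(\chi(t)-\alpha)e_s(t)\Big|\le H. \tag{8}$$

**Proof.** We claim that the initial law is preserved at all times. This is clear when $\mathbf e(t)=\mathbf 0$. Otherwise, partition the cube into chords $\{\mathbf p+u\,\mathbf e(t):0\le u\le l\}$. On a chord the motion is periodic. It runs forward in mode $1$ for time $l/(1-\alpha)$, and back in mode $0$ for time $l/\alpha$. At a uniformly random phase of this period, the position is uniform on the chord, and the mode is independent of it and equals $1$ with probability $\alpha$. This is exactly the initial law conditioned on the chord. A shift in time preserves a uniform phase, which proves the claim. In particular, $\mathbb E\chi(t)=\alpha$, and almost surely every step starts in the interior.

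A flip occurs in step $t$ only if the straight displacement $(\omega-\alpha)\mathbf e(t)$ leaves the open cube. This has probability at most

$$\mathbb E|\omega-\alpha|\cdot\|\mathbf e(t)\|_1/H\le2\alpha\sqrt q/H.$$

Sum over $t$ and use $T\le k^2H$. Finally, the sum in (8) is the change in one coordinate of the particle's position. □

### 3.3. Lazy Quotas

An agent with quota $\mathbf b\in\Gamma$ follows the regularized leader. Define

$$U_{i,t}(\mathbf b)=\min_{\mathbf x\in\mathcal B,\ \mathbf g(\mathbf x)\le\mathbf b}\Big\{\sum_{\tau\le t}f_{i,\tau}(\mathbf x)+\frac{\sqrt T}2\|\mathbf x\|^2\Big\},$$

and let $\mathbf y_{i,t+1}(\mathbf b)$ be the minimizer. Strong convexity, the Lipschitz bound, and $\min_\rho(\frac{\sqrt T}2\rho^2-\rho)=-\frac1{2\sqrt T}$ give

$$f_{i,t}(\mathbf y_{i,t}(\mathbf b))-\frac1{2\sqrt T}\le U_{i,t}(\mathbf b)-U_{i,t-1}(\mathbf b)\le f_{i,t}(\mathbf y_{i,t}(\mathbf b)). \tag{9}$$

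We measure each quota against the shadow market. Put $a_i(t)=\mathcal L_{i,t}(\mathbf z_i(t))-5/k$ and

$$Y_{i,t}(\mathbf b)=U_{i,t}(\mathbf b)+\sum_{\tau\le t}\big[\langle\boldsymbol\lambda(\tau),\mathbf b\rangle-a_i(\tau)\big],\qquad V_{i,t}(\mathbf b)=\max_{0\le\tau\le t}Y_{i,\tau}(\mathbf b).$$

**Lemma 4.** *Let $c=32\sqrt q/\gamma$. On $\Gamma$ we have $0\le V_{i,0}\le\sqrt T/2$ and*

$$Y_{i,t}\le V_{i,t}\le Y_{i,t}+9k,\qquad 0\le V_{i,t}-V_{i,t-1}\le c.$$

**Proof.** The first claim holds because $V_{i,0}=U_{i,0}$. Let $t'<t$ and $\mathbf u=\mathbf y_{i,t+1}(\mathbf b)$. This point is feasible for $U_{i,t'}(\mathbf b)$ and satisfies $\mathbf g(\mathbf u)\le\mathbf b$. Hence (5) gives

$$Y_{i,t}(\mathbf b)-Y_{i,t'}(\mathbf b)\ge\sum_{t'<\tau\le t}\big[\mathcal L_{i,\tau}(\mathbf u)-a_i(\tau)\big]\ge-9k.$$

This proves $V_{i,t}\le Y_{i,t}+9k$. By (9), an increment of $Y$ is at most $2+(9/\gamma)(2\sqrt q+1)+5/k\le c$. The same bound then holds for its running maximum. □

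Let $V_t^*=\min_{\mathcal Q}\sum_iV_{i,t}(\mathbf b_i)\ge0$. We track this minimum with the shrinking-dartboard coupling of [10]. A single dartboard on $\mathcal Q$ would redraw all $N$ quotas at every switch. We therefore split the budget along a tree and make larger groups switch more reluctantly, as in hierarchical algorithms for metrical task systems [17].

Take a binary tree of height $h=\lceil\log_2N\rceil$ whose leaves are the agents. A node $\nu$ has $n_\nu$ leaves and, if internal, two children $\nu',\nu''$. Let $\Gamma_\nu$ be the $n_\nu$-fold sumset of $\Gamma$. Then $|\Gamma_\nu|\le e^m$ with $m=q\ln(5NT/\gamma)$. A *split* of $\mathbf b\in\Gamma_\nu$ is a pair $(\mathbf b',\mathbf b'')\in\Gamma_{\nu'}\times\Gamma_{\nu''}$ with sum $\mathbf b$.

For a temperature $M>0$, set $V^M_{i,t}=V_{i,t}$ at the leaves. At an internal node, give each split the weight

$$\exp\Big(-\frac{V^M_{\nu',t}(\mathbf b')+V^M_{\nu'',t}(\mathbf b'')}{n_\nu M}\Big), \tag{10}$$

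and define $V^M_{\nu,t}(\mathbf b)$ as $-n_\nu M$ times the logarithm of the average weight of the splits of $\mathbf b$. Start from the total $\mathbf 0$ at the root, and draw splits from the top down in proportion to (10). This defines a law $P^M_t$ on $\mathcal Q$.

Write $\Phi^M_t=V^M_{\mathrm{root},t}(\mathbf 0)$. By induction on the tree, $V^M_{\nu,t}$ has increments in $[0,n_\nu c]$ as $t$ grows. It is nondecreasing in $M$ by the power mean inequality. The value at a node exceeds that of its best split by at most $n_\nu Mm$, and $\sum_{\nu\text{ internal}}n_\nu\le Nh$. Thus

$$0\le\Phi^M_t\le V^*_t+NMhm. \tag{11}$$

Put $M_0=4k(9k+c)h$. Let $M(t)$ be the least number $2^jM_0$, $j\ge0$, that is at least $V^*_{t-1}/(8kNhm)$.

---

**Algorithm 1** Quota Update at Step $t$

1. If $t=1$ or $M(t)\ne M(t-1)$, mark the root.
2. From the top down, redraw the split of every internal node that is marked or has a marked ancestor. Use the weights (10) at time $t-1$ and temperature $M(t)$. Erase all marks, and let $\mathbf b_\nu(t)$ be the total now assigned to $\nu$.
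3. After the losses are revealed, compute $\Delta_\nu(t)=V^{M(t)}_{\nu,t}(\mathbf b_\nu(t))-V^{M(t)}_{\nu,t-1}(\mathbf b_\nu(t))$.
4. Mark each internal node independently with probability $1-\exp\big(-\frac{\Delta_{\nu'}(t)+\Delta_{\nu''}(t)}{n_\nu M(t)}\big)$.

---

**Lemma 5.** *Let $J$ count the pairs $(i,t)$ for which agent $i$'s quota is drawn or redrawn at step $t$. Then $\mathbb EJ=\mathcal O(NkL^4)$ and*

$$\mathbb E\Big[\sum_{t,i}\Delta_i(t)+9kJ\Big]\le e^{1/(2k)}V_T^*+\mathcal O(Nk^2L^3). \tag{12}$$

**Proof.** We first show that the allocation at step $t$ has law $P^{M(t)}_{t-1}$. This is immediate after a change of temperature. For a fixed temperature, we show by induction on height that marking and redrawing carry the time-$(t-1)$ law of a subtree, given its total, to the time-$t$ law.

A given split of the subtree's root is present and unmarked with probability proportional to its time-$t$ weight. On that event the two child subtrees are independent with their time-$(t-1)$ laws, and the induction hypothesis updates them correctly. If the subtree's root is marked, the whole subtree is drawn from the time-$t$ law. This proves the claim.

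Now fix $t$ and $M=M(t)$. Put $x=(\Delta_{\nu'}+\Delta_{\nu''})/(n_\nu M)\in[0,c/M_0]$. By the claim and (10),

$$e^{-\Delta_\nu/(n_\nu M)}=\mathbb E[e^{-x}\mid\mathbf b_\nu].$$

Jensen's inequality and the bounds $u/(1+u)\le1-e^{-u}\le u$ for $u\ge0$ give

$$\Delta_\nu\le\mathbb E[\Delta_{\nu'}+\Delta_{\nu''}\mid\mathbf b_\nu]\le(1+c/M_0)\Delta_\nu. \tag{13}$$

Iterating the right inequality down the tree yields

$$S_t:=\mathbb E\sum_i\Delta_i(t)\le e^{ch/M_0}\big(\Phi^{M(t)}_t-\Phi^{M(t)}_{t-1}\big). \tag{14}$$

A mark at $\nu$ redraws $n_\nu$ quotas. By the left inequality of (13), it occurs with probability at most $\mathbb E\sum_{i\text{ below }\nu}\Delta_i(t)/(n_\nu M)$. Each leaf has at most $h$ ancestors, so the marks made in line 4 cause at most $hS_t/M(t)$ redraws in expectation.

Since $V_T^*\le N(\sqrt T/2+cT)$, the temperature takes $\mathcal O(L)$ values. Therefore

$$\mathbb EJ\le\mathcal O(NL)+\sum_t\frac{hS_t}{M(t)}. \tag{15}$$

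If $t$ is the last step with temperature $M$, then (11) gives

$$\Phi_t^M\le V^*_{t-1}+NMhm+Nc\le10kNhmM.$$

By (14), each temperature contributes at most $20kNh^2m$ to the sum in (15). This proves the bound on $\mathbb EJ$.

Finally, $\Phi^M_t$ is nondecreasing in $M$, so summing (14) gives $\sum_tS_t\le e^{ch/M_0}\Phi_T^{M(T)}$. By (15), the left side of (12) is at most

$$\Big(1+\frac{9kh}{M_0}\Big)\sum_tS_t+\mathcal O(NkL)\le e^{1/(4k)}\Phi^{M(T)}_T+\mathcal O(NkL).$$

The choice of $M(T)$ and (11) give $\Phi_T^{M(T)}\le(1+\frac1{4k})V^*_T+NM_0hm$, and (12) follows. □

### 3.4. $\tilde{\mathcal O}(N\sqrt T+NT/K^2)$ Regret with no Constraint Violation

---

**Algorithm 2** Pooled LTC with Rare Instructions

**Require:** $T$, $k$, and $T_0=\lceil12H/\gamma^2\rceil$.

**for** $t=1,\dots,T$ **do**

1. The operator computes $\boldsymbol\lambda(t)$, $\chi(t)$ and the quotas $\mathbf b_i(t)$. The particle and Algorithm 1 use independent randomness.
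2. It sends $(\mathbf b_i(t),\boldsymbol\lambda(t),\chi(t))$ to agent $i$ if $t=1$, if that agent's quota was redrawn, if $\chi(t)\ne\chi(t-1)$, or if $t$ starts a block and $\chi(t)>0$.
3. Agent $i$ submits $\mathbf x^\circ$ if $t\le T_0$. Otherwise it submits
$$\tilde{\mathbf x}_i(t)=(1-\chi(t))\,\mathbf y_{i,t}(\mathbf b_i(t))+\chi(t)\,\mathbf z_i(t).$$

**end for**

---

An instruction contains $2q+1$ numbers. By line 2, every agent always knows its quota and $\chi(t)$, and it knows the current price whenever $\chi(t)>0$. It can therefore carry out line 3.

**Theorem 1.** *Let $2\le k\le T^{1/4}$. With probability one, Algorithm 2 satisfies $\sum_{\tau\le t}\sum_ig_s(\mathbf x_i(\tau))\le0$ for all $t\le T$ and all $s$. It sends $\mathcal O(NkL^4)$ instructions in expectation, and*

$$\mathbb E\,\mathrm{Reg}(T)=\mathcal O\Big(\frac{NT}{k^2}+Nk^2L^3\Big).$$

*In particular, $k=\lfloor T^{1/4}\rfloor$ gives $\tilde{\mathcal O}(N\sqrt T)$ regret with $\tilde{\mathcal O}(T^{1/4})$ instructions per agent.*

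**Proof.** *Constraint.* The quotas sum to zero, so convexity gives $\sum_ig_s(\tilde{\mathbf x}_i(t))\le N\chi(t)e_s(t)$. By (6) and (8), the sum of the right side over any interval is at most $N(H+11H/\gamma)\le12NH/\gamma$. Each of the first $T_0$ steps contributes at most $-N\gamma$, and $N\gamma T_0\ge12NH/\gamma$. Every partial sum is therefore nonpositive.

*Instructions.* The value of $\chi$ changes at step $t$ only if step $t-1$ or step $t$ contains a flip. If a block starts with $\chi(t)>0$, then either that step contains a flip or the block starts in mode $1$. The latter happens at most $\alpha k^2=k$ times in expectation. Lemmas 3 and 5 give the stated count.

*Regret.* Let $A=\sum_{t,i}a_i(t)$. By (6) and $T\le k^2H$,

$$\sum_{t,i}f_{i,t}(\mathbf z_i(t))\le A+\frac{5NT}k+\frac{NkH}2\le A+6NkH. \tag{16}$$

Between two redraws of agent $i$'s quota, the increments of $Y_{i,t}$ telescope. By Lemma 4, their sum exceeds that of the increments $\Delta_i(t)$ by at most $9k$. Use (9) and sum over the agents. The terms $\langle\boldsymbol\lambda(t),\mathbf b_i(t)\rangle$ cancel, leaving

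$$\sum_{t,i}f_{i,t}\big(\mathbf y_{i,t}(\mathbf b_i(t))\big)\le A+\sum_{t,i}\Delta_i(t)+9kJ+\frac{N\sqrt T}2. \tag{17}$$

The weight $\chi(t)$ has mean $1/k$ and is independent of the quotas, while $\mathbf z_i(t)$ is deterministic. Convexity, (12), (16) and (17) thus give

$$\mathbb E\sum_{t,i}f_{i,t}(\tilde{\mathbf x}_i(t))\le A+\Big(1-\frac1k\Big)e^{1/(2k)}V_T^*+\mathcal O\big(NH+N\sqrt T+Nk^2L^3\big).$$

The coefficient of $V_T^*\ge0$ is at most $1$. By Lemmas 1 and 4,

$$A+V^*_T\le\min_{\mathcal Q}\sum_iU_{i,T}(\mathbf b_i)+9kN\le\mathrm{OPT}+2N+\frac{N\sqrt T}2+9kN.$$

Submitting $\mathbf x^\circ$ at the start adds at most $2NT_0=\mathcal O(NH)$. Since $\sqrt T\le H\le2T/k^2$, the proof is complete. □

**Remark 1.** *Given $K$, take the largest $k\le T^{1/4}$ for which the instruction bound is at most $NK$. If there is no such $k\ge2$, always submit $\mathbf x^\circ$. In both cases we obtain a $K$-protocol with expected regret $\tilde{\mathcal O}(N\sqrt T+NT/K^2)$.*

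## 4. Lower Bounds

The hard instances combine the random phases of switching lower bounds [10,11] with adverse selection, as in market models [18]. Each agent's marginal value is the conditional mean of the price at which the budget is finally settled. Acting on private information alone then earns nothing in expectation.

**Theorem 2.** *Let $d=q=1$ and $g(x)=x$. There is an absolute constant $c_0>0$ such that the worst-case expected regret of every $K$-protocol on linear losses is at least*

*(a) $c_0N(\sqrt T+T/K^2)$;*

*(b) $c_0NT/K$, if the protocol satisfies $\sum_ig(x_i(t))\le0$ at every step;*

*(c) $c_0T/K$, if the protocol is deterministic.*

**Proof.** We use $f_{i,t}(x)=-w_{i,t}x$ with $w_{i,t}\in[0,1]$, and call the negative of the loss the *reward*. It suffices to bound the regret on average over a random loss sequence that is independent of the protocol's random bits.

Split the agents into two groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. There are $n\le T$ phases, with lengths $W_j\le W:=\lfloor T/n\rfloor$. In phase $j$, group $l\in\{1,2\}$ has value

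$$w=\pi_{j-1}+\delta_j\xi_{l,j},$$

where the $\xi_{l,j}$ are independent uniform signs. The quantities $W_j$, $\pi_{j-1}$ and $\delta_j\in\{0,\delta\}$ depend only on earlier signs. After phase $n$, all agents have value $\pi_n$. Call phase $j$ *full* if $W_j=W$ and $\delta_j=\delta$. In each construction below, at least $n/2$ phases are full in expectation.

*The comparator.* Let $Z=\sum_jW_j\delta_j(\xi_{1,j}-\xi_{2,j})$. Pair agents from opposite groups and give them opposite decisions $\pm1$, with $0$ for any unpaired agent. The better of the two orientations earns $\lfloor N/2\rfloor|Z|$.

The increments of $Z$ are conditionally symmetric and bounded by $2\delta W$. Expanding one increment at a time gives $\mathbb EZ^2\ge n\delta^2W^2$ and $\mathbb EZ^4\le3n^2(2\delta W)^4$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\delta W\sqrt n/7$. Hence

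$$\mathbb E[-\mathrm{OPT}]\ge N\delta W\sqrt n/21. \tag{18}$$

*The term $N\sqrt T$.* Take $n=T$, $W_j=1$, $\pi_j=1/2$ and $\delta_j=1/4$. Each decision is independent of the current signs. The expected reward is therefore $\frac12\mathbb E\sum_{t,i}x_i(t)\le0$, and (18) gives regret at least $N\sqrt T/84$. This also proves each remaining claim whenever the value of $n$ chosen for it exceeds $T$. We may thus assume $n\le T$, so that $W\ge T/(2n)$.

*Part (a).* Take $W_j=W$, $\delta=1/(16\sqrt n)$, $\pi_0=1/2$ and

$$\pi_j=\pi_{j-1}+\delta_j(\xi_{1,j}+\xi_{2,j}),\qquad \delta_j=\delta\cdot\mathbf 1\{|\pi_{j-1}-1/2|<1/4\}. \tag{19}$$

All values lie in $[0,1]$, and $(\pi_j)$ is a martingale with variance at most $2n\delta^2=1/128$. Once $\delta_j=0$, the price stays fixed. By Chebyshev's inequality, all phases are full with probability at least $7/8$.

Let $w_{ij}$ be agent $i$'s value in phase $j$, and let $X_{ij}$ be the sum of its decisions there. Since $\pi_n\ge0$, constraint (1) bounds the reward by $\sum_{i,j}(w_{ij}-\pi_n)X_{ij}$. The variable $X_{ij}$ does not depend on later signs, so

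$$\mathbb E[\text{reward}]\le\sum_{i,j}\mathbb E\big[(w_{ij}-\pi_j)X_{ij}\big]=-\sum_{i,j}\mathbb E\big[\delta_j\,\xi^{\mathrm{opp}}_{ij}X_{ij}\big], \tag{20}$$

where $\xi^{\mathrm{opp}}_{ij}$ is the phase-$j$ sign of the group not containing $i$.

Let $X'_{ij}$ be the sum agent $i$ would submit if it received no instruction after the first step of the phase. It depends only on the random bits, the earlier signs, and the agent's own current sign. Thus $\mathbb E[\delta_j\xi^{\mathrm{opp}}_{ij}X'_{ij}]=0$. Moreover, $X_{ij}=X'_{ij}$ unless such an instruction is sent, and always $|X_{ij}-X'_{ij}|\le2W$. The expected reward is therefore at most $2\delta WNK$. With $n=(84K)^2$, (18) gives

$$\mathbb E\,\mathrm{Reg}(T)\ge N\delta W\Big(\frac{\sqrt n}{21}-2K\Big)=2NK\delta W. \tag{21}$$

Since $\delta=\Theta(1/K)$ and $W=\Theta(T/K^2)$, this proves (a).

*Part (b).* Keep $n=(84K)^2$ and $W_j=W$, but take $\pi_j=1/2$ and $\delta_j=1/4$. Now $\sum_iX_{ij}\le0$ in each phase, and the reward after phase $n$ is nonpositive. Multiply the constraint of phase $j$ by $\frac12+\frac14(\xi_{1,j}+\xi_{2,j})\ge0$ and subtract it from the reward. This bounds the expected reward by the last expression in (20). Hence (21) holds with $\delta=1/4$, which proves (b).

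*Part (c).* Use (19) with $n=16NK$ and $\delta=1/(16\sqrt n)$. Given the earlier signs, let $W_j\le W$ be the largest length such that none of the four current sign patterns causes an instruction at steps $2,\dots,W_j$ of the phase. This is well defined because the protocol is deterministic.

Then $X_{ij}=X'_{ij}$, so the expected reward is nonpositive by (20). If $W_j<W$, at least one of the four patterns causes an instruction at the next step. The expected number of shortened phases is therefore at most $4NK=n/4$. At least $7n/8-n/4\ge n/2$ phases are full in expectation, and (18) gives regret at least $NW/336=\Omega(T/K)$. □

**Remark 2.** *Remark 1 and Theorem 2(a) show that the minimax regret of $K$-protocols is $\tilde\Theta(N\sqrt T+NT/K^2)$. In [2,5], the long-term relaxation saves computation. Theorem 1 and Theorem 2(b) show that it also saves coordination: at regret $\tilde{\mathcal O}(N\sqrt T)$, it lowers the number of instructions per agent from $\tilde\Omega(\sqrt T)$ to $\tilde\Theta(T^{1/4})$.*

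## 5. Conclusions

We treated the network-wide LTC of [5] as a pooled budget and determined, up to logarithmic factors, the trade-off between regret and instructions when that budget is never overspent. About $T^{1/4}$ instructions per agent give the centralized regret rate, and no protocol can use polynomially fewer.

The upper bound concerns expected regret against losses fixed in advance, with each agent charged for its own loss. It relies on an operator who sees the loss functions and maintains tables of size $(NT)^{\mathcal O(q)}$. Removing the logarithmic factors, and obtaining the same rate from gradient feedback alone, remain open.
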